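# Committed Actions as Memory: On-Policy Distillation from a Belief-Separating Teacher Learns the Bayes Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous robot policy computes its next action chunk from one stale frame and the actions it has already committed. On-policy self-distillation trains it to match a synchronous teacher, and its error has been compared with the best prediction from these two inputs. We show that it can approach the best prediction from the **entire history**, because training makes the committed actions encode the Bayes posterior.

We take the delay equal to the replanning interval and transition densities bounded by $\Lambda$. The teacher is bounded and deterministic, and its mean chunk separates predictive beliefs with constant $\kappa$. Then every single-frame student with excess loss $\varepsilon$ on its own $M$-step rollouts is within mean squared error $O(\delta\log(\Lambda/\delta))$ of the full-history predictor, where $\delta=\kappa\sqrt\varepsilon+1/M\le1/2$. No mixing is needed, and the exponent of $\varepsilon$ is optimal.

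Online collection closes the same gap. With finitely many states and frames and a separating teacher, a table of running means suffices. When signals are bounded and the optimal predictor obeys a stable linear recursion, least squares has logarithmic cumulative error. In contrast, exact distillation on re-noised teacher samples leaves at most one frame's worth of information in the committed actions.

## 1. Introduction

A flow policy needs several control steps to generate an action chunk. Under asynchronous execution the robot spends this time executing the *committed actions*, or *prefix*, from the previous chunk [2, 3]. DelayOPSD, proposed by Kim et al. [1], trains a student that sees one frame and the prefix to match a teacher that sees the frame at execution time. Training uses delayed rollouts and the student's own denoising states.

Kim et al. identify an *information floor*, the error that remains for the best student with these inputs. They define it for a fixed joint distribution of inputs and future frames. However, the student writes its own prefix. Under partial observation the floor therefore depends on the student, and it is unclear which floor training will reach.

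There are reasons to expect a poor one. The loss rewards only the next chunk, and no gradient passes between replanning steps. A student could ignore its prefix because the prefix is uninformative, and thereby keep it uninformative. Even an informative prefix is rewritten with some error at every step.

We show that neither problem arises when the teacher's mean chunk distinguishes beliefs about the hidden state. Two facts drive the proof. First, a conditional mean is optimal for many losses at once, so squared-error training also controls a logarithmic loss on the hidden state. Second, this logarithmic loss telescopes under Bayes' rule. Our contributions, all for a delay equal to the replanning interval, are as follows.

- **Every approximate fixed point is an approximate Bayes filter.** For self-distillation from a separating teacher with bounded transition densities, small on-policy excess loss implies closeness to the full-history predictor. The bound does not grow with the horizon (Theorem 1).
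- **Online collection reaches the full-history predictor.** We prove this for a lookup table in finite environments with a separating teacher (Theorem 2), and for least squares when the predictor is a stable linear recursion (Theorem 3).
- **Planning ahead gives memory without separation.** In any environment, a well-fitted deterministic student that predicts $L$ chunks and reads its previous plan competes with order-$L$ linear autoregressions of the teacher's chunks (Theorem 4).
- **Both kinds of on-policy states are needed.** In one example the teacher, distillation on teacher samples, and distillation on a buffer collected once all stay near chance. The fully on-policy student approaches perfect success (Section 5).

## 2. Related Work

**Asynchronous execution.** Real-time chunking continues the prefix by inpainting [2] or by training on demonstrations [3]. Zoellner et al. [4] study when the resulting distribution agrees with the synchronous one in deterministic, fully observed systems. Kim et al. [1] bound a trajectory KL by the velocity loss. They also show that, for a fixed distribution, the prefix cannot raise the floor.

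**Privileged teachers and interactive imitation.** DAgger [5] competes with a fixed policy on the inputs that the learner generates. Students that are given the history can infer hidden variables when trained on-policy [6, 7]. Trained off-policy, they may copy their past actions [6, 8], and Proposition 1(ii) is an extreme case of that effect.

**Predictions as state.** The closest work is the predictive state inference machine of Sun et al. [9], which builds on [10, 11]. It feeds a predictor its previous output and trains it by supervised learning. Sun et al. prove consistency for exact, stage-by-stage regression. Their DAgger bound compares the learner with filters evaluated on the learner's own messages, so it does not say whether those messages retain information. Actions as messages also appear in social learning [12]. Kearns et al. [13] give quantitative bounds for chains of regressors that predict one common label.

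**Recursive estimation.** Extended least squares also regresses on its own past outputs, and its classical analysis needs a positive-real condition [14]. Regression on a growing window of observations achieves polylogarithmic regret against the Kalman filter [15]. Theorem 3 has a regressor of fixed size and no positive-real condition.

**Tools.** Our telescoping step is the relative-entropy argument for filter stability of Clark et al. [16]. That one conditional mean serves many losses is classical [17] and underlies omniprediction [18].

In contrast to the DAgger bounds of [5, 9], Theorems 1–3 compare an imperfect student with the predictor that has seen the whole history.

## 3. Preliminaries

**Asynchronous execution under partial observation.** We use the schedule of [1] with delay $K$ equal to the replanning interval $R$, as in its real-robot experiments. At replanning step $j$:

- the hidden state is $x_j$, and the frame $o_j$ is drawn with density $O(\cdot\mid x_j)$;
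- the robot executes the prefix $p_j\in\mathbb R^d$, so $x_{j+1}\sim P(\cdot\mid x_j,p_j)$;
- the student computes $p_{j+1}$ from the *context* $c_j=(o_j,p_j)$ and independent noise.

All spaces are standard Borel and $p_0$ is fixed. A student is *stationary* if it uses the same rule at every step.

Let $\mathcal H_j$ be the history $(o_0,\dots,o_j,p_0,\dots,p_{j+1})$. The belief $b_j$ is the law of $x_j$ given $\mathcal H_{j-1}$. It satisfies $b_{j+1}=\Psi(b_j,c_j)$, where the Bayes update $\Psi$ conditions on $o_j$ and then applies $P(\cdot\mid\cdot,p_j)$.

**Teacher.** The teacher's chunk at step $j$ is $y_j$. In *self-distillation*, $y_j=g(o_j)$, and we put $G(x)=\mathbb E[g(o)\mid x]$. A *privileged* teacher has $y_j=G(x_j)$. We write $Gb=\int G\,db$. Except in Theorem 3, the possible chunks form a set of diameter at most 1.

**Two errors.** Run the student for $M$ steps and let $J$ be uniform on $\{0,\dots,M-1\}$. The regression target and the *on-policy excess loss* are
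$$
\bar y(c)=\mathbb E[y_{J+1}\mid c_J=c],\qquad \varepsilon=\mathbb E\|p_{J+1}-\bar y(c_J)\|^2 .
$$
Thus $\varepsilon=0$ means that refitting the student on its own rollouts changes nothing.

The *full-history predictor* is $p_j^*=\mathbb E[y_j\mid\mathcal H_{j-1}]=Gb_j$. The *memory gap* is
$$
\mathcal G=\frac1M\sum_{j=1}^M\mathbb E\|p_j-p_j^*\|^2 .
$$
By orthogonality, $\mathcal G$ equals the student's squared imitation error minus that of the best delayed predictor with unlimited memory, on the same rollouts.

**From velocities to chunks.** A deterministic teacher has velocity $v_T(a,\tau)=(y-a)/(1-\tau)$. On the student's own denoising states, the DelayOPSD loss is minimized by the average $\bar v_T$ of $v_T$ given the context [1].

Let $\varepsilon_v$ be the mean of $\|v_S-\bar v_T\|^2$ over the student's rollouts and its $N$ Euler steps. The last Euler step gives $p_{J+1}-\bar y(c_J)=(v_S-\bar v_T)/N$, so
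$$
\varepsilon\le\varepsilon_v/N. \tag{1}
$$
For students of the form $v_S=(f(c)-a)/(1-\tau)$, the velocity loss is a constant multiple of $\|f(c)-y\|^2$.

## 4. The Prefix as a Bayes Filter

### 4.1 Fixed points of on-policy distillation

For $c=(o,p)$, let $\mathcal P_c$ be the set of mixtures of $P(\cdot\mid x,p)$ over states with $O(o\mid x)>0$. This convex set contains every predictive belief that can follow $c$. Put $\mathcal P=\bigcup_c\mathcal P_c$.

**Assumption 1 (Separation).** For some $\kappa\ge1$ and all $b,b'\in\mathcal P$,
$$
\mathrm{TV}(b,b')\le\kappa\,\|Gb-Gb'\|.
$$

With $n$ hidden states, this holds whenever the $n$ mean chunks $G(x)$ are affinely independent. It can also hold with far more states than action coordinates. Suppose that beliefs in $\mathcal P$ have at most $k$ atoms, and that a privileged teacher has independent uniform entries $\pm1/(2\sqrt d)$. Then $d\ge Ck\log n$ gives $\kappa=O(\sqrt k)$ with high probability, by the restricted isometry property [19].

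**Theorem 1.** *Let Assumption 1 hold. Suppose that $b_0$ and all $P(\cdot\mid x,p)$ have densities at most $\Lambda$ with respect to a probability measure $\lambda$. Take any stationary student with $\delta:=\kappa\sqrt\varepsilon+1/M\le1/2$.*

*(i) In self-distillation,*
$$
\mathcal G\le15\,\delta\log(e\Lambda/\delta).
$$

*(ii) For a privileged teacher, suppose also that $P(\cdot\mid x,p)\ge\gamma\rho_p$ for some $\gamma>0$ and probability measures $\rho_p$. Then the same bound holds with an extra factor $1/\gamma$.*

The student may be any measurable, randomized rule, and it needs no knowledge of $P$, $O$ or the state space. With $n$ states one can take $\Lambda=n$.

Students with $\varepsilon=0$ exist whenever $b_0\in\mathcal P$ and $p_0=Gb_0$: decode the prefix, apply $\Psi$, and encode the result. The theorem says that every other self-consistent student makes nearly the same predictions as the filter on its own rollouts.

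**Stochastic teachers.** The teacher has to be precise only in some directions. Let $\Gamma$ be an orthogonal projection. Suppose that $\Gamma$ maps every chunk the teacher can sample at $o$ to within $\sigma_T$ of $g(o)$. In the other directions the teacher may be multimodal.

For the exact flow-matching field, $a+(1-\tau)v_T$ is a conditional mean of the teacher's chunk, so its projection is also within $\sigma_T$ of $g(o)$. Define $\varepsilon$ and $\mathcal G$ with $\Gamma p_j$ in place of $p_j$. The last Euler step now gives $\sqrt\varepsilon\le\sqrt{\varepsilon_v/N}+\sigma_T$. Appendix A.2 proves Theorem 1 in this form.

### 4.2 Online collection

Theorem 1 does not say that training finds a fixed point. Each update changes the meaning of the prefix and so outdates earlier data. We show that aggregating all the data works regardless, along one run without resets.

> **Algorithm 1: online distillation with a table**
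>
> **Input:** a finite $\eta$-net $Q$ inside the convex hull of the teacher's chunks, and $p_0\in Q$.
>
> For $j=0,1,\dots$:
> 1. Observe $o_j$. If $j\ge1$, store $g(o_j)$ in cell $c_{j-1}$.
> 2. Let $p_{j+1}$ be a point of $Q$ nearest to the mean of cell $c_j$, or $p_0$ if that cell is empty.

This is least-squares DAgger with an unrestricted student and rounded outputs.

**Theorem 2.** *Consider self-distillation with $n$ hidden states, a finite set $\mathcal O$ of frames, and Assumption 1. For $\eta\le1/(8n\kappa)$, Algorithm 1 satisfies*
$$
\mathcal G\le40\,n\kappa\eta+\frac{8\,|\mathcal O|\,|Q|\log(1/\eta)}{\eta^2M}.
$$

One can take $|Q|\le(3/\eta)^d$. For a fixed environment, $\eta=M^{-1/(d+3)}$ then gives $\mathcal G=O(M^{-1/(d+3)}\log M)$.

A linear student is much faster when the filter is linear. The next statement allows any labels $y_j$ that are $\mathcal H_{j+L-1}$-measurable, with $p_j^*=\mathbb E[y_j\mid\mathcal H_{j-1}]$. Self-distillation has $L=1$.

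Fix features $\varphi$ and put $z_j=(p_j,\varphi(c_j))\in\mathbb R^q$. Starting from $p_0=0$, the student uses the forecaster of Vovk, Azoury and Warmuth [20]:
$$
p_{j+1}=\Big(\sum_i y_{i+1}z_i^\top\Big)\Big(I+z_jz_j^\top+\sum_i z_iz_i^\top\Big)^{-1}z_j. \tag{2}
$$
The sums run over $i<j$ with $i\equiv j \pmod L$, the usual interleaving for delayed labels [21].

**Theorem 3.** *Suppose that $p^*_{j+1}=Fp_j^*+\Theta_0\varphi(c_j)$ for all $j$, where $F$ and $\Theta_0$ are unknown and $F$ has spectral radius below 1. Put*
$$
\Theta=[F\ \ \Theta_0],\qquad U=\sum_{k\ge0}(F^\top)^kF^k,\qquad Y=\max_{j\le M}\max\{\|y_j\|,\|\varphi(c_j)\|\}.
$$
*Then the student (2) satisfies*
$$
M\mathcal G\le\operatorname{tr}(U)\Big(\|p_0^*\|^2+L\|\Theta\|^2+Lq\,\mathbb E\big[Y^2\log(1+M^2Y^2)\big]\Big).
$$
*For bounded labels and features, the cumulative gap $M\mathcal G$ is $O(\log M)$.*

**The Kalman filter.** Let $x_{j+1}=Ax_j+B\psi(p_j)+w_j$ and $o_j=Cx_j+v_j$. Here $A$ is stable, $\psi$ is a known bounded saturation, and the noises are i.i.d. nondegenerate Gaussians. Let $x_0$ be Gaussian with the steady-state prediction covariance. Take a teacher $y_j=G_0o_j$ with $G=G_0C$ injective.

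The Kalman predictor has a stable error matrix $\bar A$. Theorem 3 therefore applies with $F=G\bar AG^+$ and $\varphi=(o,\psi(p))$, where $G^+$ is the pseudoinverse. The signals are uniformly sub-Gaussian, so $M\mathcal G=O(\log^2M)$.

### 4.3 Planning ahead in place of separation

A single-frame teacher cannot express a quantity that no single frame reveals, such as the velocity of an object. A small change to training addresses this case. Let the student output a plan of $L$ chunks, execute the first, and receive the whole plan in its next context. Label each chunk with the teacher's action at *that chunk's* execution time.

The plan $m_j$ then predicts $\mathbf y_j=(y_j,\dots,y_{j+L-1})$. Its first block is $p_j$, and the context is $c_j=(o_j,m_j)$. The excess loss becomes
$$
\varepsilon=\mathbb E\big\|m_{J+1}-\mathbb E[\mathbf y_{J+1}\mid c_J]\big\|^2 .
$$
Each block of $m_0$ is chosen in the convex hull of the teacher's chunks.

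**Theorem 4.** *Consider self-distillation in any environment, with a deterministic stationary student of this form. For all matrices $A_1,\dots,A_L$, with $a=1+\sum_i\|A_i\|$,*
$$
\frac1M\sum_{j=0}^{M-1}\mathbb E\|p_j-y_j\|^2\le\frac1M\sum_{j=L}^{M+L-1}\mathbb E\Big\|y_j-\sum_{i=1}^LA_iy_{j-i}\Big\|^2+a^2\Big(\varepsilon+\frac LM\Big).
$$

For example, $L=2$ competes with the constant-velocity extrapolation $2y_{j-1}-y_{j-2}$.

Planning ahead also extends the Kalman example. If $B=0$ and $(A,G_0C)$ is observable, the stack of $L=\dim x$ labels has a conditional mean that is injective in the predicted state. Theorem 3 then applies to the plans even when $G_0C$ is not injective.

## 5. Which Ingredients Are Needed

**Student or teacher samples.** For a deterministic teacher, matching velocities at re-noised teacher samples is conditional flow matching. Its exact solution samples the label rather than averaging it. We call this a *sampling student*: it draws $p_{j+1}$ from the law of $y_{J+1}$ given $c_J=c_j$ in its training rollouts.

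**Proposition 1.**

*(i) In self-distillation, a sampling student whose training rollouts are its own satisfies $I(x_{J+1};p_{J+1})\le I(x_{J+1};o_{J+1})$.*

*(ii) Let the state space be finite, $O$ positive everywhere, and the teacher privileged with $G$ injective. Train a sampling student on synchronous rollouts, in which $p_j=y_j$. Start it at $p_0=G(x)$ for a possible initial state $x$. Then it runs open loop: its choices never depend on a frame.*

Thus an expressive prefix, which supplies memory in Theorem 1, can make a student trained on demonstrations ignore its camera.

**One collection, and the teacher itself.** Let a fixed hidden sign $\theta$ be uniform on $\{\pm1\}$. Let $o_j\sim\mathcal N(\theta,\sigma^2)$, $g(o)=\frac12\tanh o$ and $p_0=0$. A step succeeds if its action has sign $\theta$. Write $\Phi$ for the standard normal distribution function.

**Proposition 2.** *The expected fraction of successful steps is as follows. The second and third rows refer to exact population solutions.*

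| Policy | Success |
|---|---|
| Synchronous teacher | $\Phi(1/\sigma)$ |
| Own rollouts, teacher samples | at most $\Phi(1/\sigma)$ |
| Naive delayed rollouts collected once, student path | at most $\Phi(2/\sigma)$ |
| Own rollouts, student path | tends to 1 as $\varepsilon\to0$, $M\to\infty$ |

For large $\sigma$ the first three rows are close to chance. A delayed student can therefore be far better than the synchronous teacher from which it learns. Kim et al. found no significant gain from repeated collection on LIBERO. The example shows that this finding need not extend to partially observed tasks.

**The rate and the separation assumption.**

**Proposition 3.** *In self-distillation:*

*(i) For each $\alpha\in(0,1/4]$ there are an environment with $\kappa\le4$, $\Lambda=6$ and a stationary student with $\varepsilon\le\alpha^2$ and $\mathcal G\ge\alpha/54$, for every $M$ divisible by 3.*

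*(ii) Without Assumption 1, a four-state environment admits $\varepsilon=0$ and $\mathcal G=(M-1)/(4M)$.*

## 6. Conclusion

The committed actions of an asynchronous policy also serve as a message to its next call. When the teacher separates beliefs, on-policy self-distillation makes this message carry the Bayes posterior, without a memory module or backpropagation through time. The student's error then approaches that of the full-history predictor. Training on teacher samples, or on a buffer collected once, can forfeit this memory.

## A. Proofs

### A.1 A telescoping inequality

**Idea of the proofs.** We decode each prefix into a belief, using a decoder that exists only in the analysis. Applying Bayes' rule to this belief gives a competitor that depends on the context alone. A well-fitted student is nearly as good as this competitor. Bayes' rule, in turn, reduces the divergence from the true belief by at least the current error in predicting the frame.

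Let $\mu_j$ be any $\mathcal H_{j-1}$-measurable beliefs, and put $\nu_{j+1}=\Psi(\mu_j,c_j)$. Write $Ob$ for the law of a frame when the state has law $b$. Define
$$
D_j=\mathbb E\,\mathrm{KL}(b_j\|\mu_j),\qquad I_j=\mathbb E\,\mathrm{KL}(Ob_j\|O\mu_j),\qquad e_j=\mathbb E\log\frac{\nu_{j+1}(x_{j+1})}{\mu_{j+1}(x_{j+1})}.
$$

**Lemma 1.** *Suppose that all $D_j$ are finite and $P(\cdot\mid x,p)\ge\gamma\rho_p$, where $\gamma=0$ is allowed. Then both $\sum_{j=0}^MI_j$ and $\gamma\sum_{j=0}^MD_j$ are at most $D_0+\sum_{j<M}e_j$.*

*Proof.* Apply the chain rule to the joint law of state and frame:
$$
\mathrm{KL}(b\|\mu)=\mathrm{KL}(Ob\|O\mu)+\mathbb E_{o\sim Ob}\,\mathrm{KL}\big(b(\cdot\mid o)\,\|\,\mu(\cdot\mid o)\big).
$$
The transition is a mixture of a constant kernel, with weight $\gamma$, and another Markov kernel. Convexity and data processing therefore give
$$
\mathbb E\,\mathrm{KL}(b_{j+1}\|\nu_{j+1})\le(1-\gamma)(D_j-I_j).
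$$
Both $\mu_{j+1}$ and $\nu_{j+1}$ are $\mathcal H_j$-measurable, so the left side equals $D_{j+1}-e_j$. Hence
$$
(1-\gamma)I_j+\gamma D_j\le D_j-D_{j+1}+e_j.
$$
Sum over $j<M$ and add $(1-\gamma)I_M+\gamma D_M\le D_M$. Both claims follow from $0\le I_j\le D_j$. ∎

In self-distillation, the diameter bound and Pinsker's inequality give $2\|G\mu_j-Gb_j\|^2\le\mathrm{KL}(Ob_j\|O\mu_j)$. Thus, for any random vector $m$,
$$
\mathbb E\|m-p_j^*\|^2\le2\,\mathbb E\|m-G\mu_j\|^2+I_j. \tag{3}
$$
For a privileged teacher, (3) holds with $D_j$ in place of $I_j$.

### A.2 Proof of Theorem 1

Put $\ell=\log(e\Lambda/\delta)\ge1$.

**Lemma 2 (Decoder).** *There is a measurable map $m\mapsto\mu[m]$ to probability densities with values in $[\delta,\Lambda]$ such that, for all $m$ and all $b\in\mathcal P$,*
$$
\mathrm{KL}(b\|\mu[m])\le2\ell\,\big(\kappa\|m-Gb\|+\delta\big),\qquad\|m-G\mu[m]\|\le\|m-Gb\|+2\delta.
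$$

*Proof.* Choose a sequence in $\mathcal P$ whose images are dense in $G\mathcal P$. Let $\hat b$ be its first element with
$$
\|m-G\hat b\|\le\operatorname{dist}(m,G\mathcal P)+\delta/\kappa,
$$
and set $\mu=\mu[m]=(1-\delta)\hat b+\delta\lambda$. The second claim follows from $\|G\mu-G\hat b\|\le\delta$ and $\kappa\ge1$.

By separation, $\mathrm{TV}(b,\hat b)\le2\kappa\|m-Gb\|+\delta$. Hence $\mathrm{TV}(b,\mu)\le2(\kappa\|m-Gb\|+\delta)$. For $u\ge1$ we have $u\log u\le(u-1)(1+\log u)$. Apply this to $u=b/\mu\le\Lambda/\delta$:
$$
\mathrm{KL}(b\|\mu)\le\int_{b>\mu}b\log\frac b\mu\,d\lambda\le\ell\int(b-\mu)_+\,d\lambda=\ell\,\mathrm{TV}(b,\mu).\qquad∎
$$

*Proof of Theorem 1.* Put $m_j=\Gamma p_j$, with $\Gamma=I$ for a deterministic teacher, and let $\mu_j=\mu[m_j]$. Every $D_j$ is at most $\log(\Lambda/\delta)\le\ell$.

Let $\beta(c)$ be the law of $x_{J+1}$ given $c_J=c$. It is the mixture of $P(\cdot\mid x,p)$ over the law of $x_J$ given $c_J=c$. Hence $\beta(c_J)\in\mathcal P$ almost surely, and $G\beta(c)=\bar y(c)$.

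The student is stationary and its noise is independent. Therefore $x_{J+1}$ still has law $\beta=\beta(c_J)$ when we also condition on $m_{J+1}$. Moreover, $\nu_{J+1}$ is a function of $c_J$. It follows that
$$
\frac1M\sum_{j<M}e_j=\mathbb E\big[\mathrm{KL}(\beta\|\mu[m_{J+1}])-\mathrm{KL}(\beta\|\nu_{J+1})\big]\le2\ell(\kappa\sqrt\varepsilon+\delta)\le4\delta\ell.
$$
Here we dropped the second divergence and used Lemma 2 and Jensen's inequality. Since $D_0/M\le\delta\ell$, Lemma 1 gives
$$
\frac1M\sum_{j=1}^MI_j\le5\delta\ell,\qquad\frac\gamma M\sum_{j=1}^MD_j\le5\delta\ell.
$$
The second part of Lemma 2, with $b=\beta(c_J)$, gives
$$
2\,\mathbb E\|m_{J+1}-G\mu_{J+1}\|^2\le4\varepsilon+16\delta^2\le20\delta^2\le10\delta.
$$
Averaging (3) over $j$ proves both parts. ∎

**Consequence for training.** The proof uses the posterior $\beta$ under the student's own rollouts. A small excess loss on a buffer from another policy controls a different posterior, so it does not give this bound.

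### A.3 Proof of Theorem 2

**Decoder.** Put $\delta=8\kappa\eta\le1/n$. For $m\in Q$, let $\hat b_m$ minimize $\|m-Gb\|$ over the closure of $\mathcal P$, on which separation still holds. Define
$$
\mu[m](x)=\frac{\hat b_m(x)+\delta}{1+n\delta}\ge\frac\delta2,\qquad\mu_j=\mu[p_j].
$$

**One cell.** Fix a cell $c$, visited at times $t_1<t_2<\cdots$ below $M$. Put
$$
\beta_i=b_{t_i+1},\qquad\bar\beta_i=\frac1i\sum_{k\le i}\beta_k,\qquad\zeta_i=\frac1i\sum_{k\le i}(y_{t_k+1}-G\beta_k).
$$
Both $\beta_i$ and $\bar\beta_i$ lie in the convex set $\mathcal P_c$. At visit $i\ge2$ the cell holds $i-1$ labels, whose mean is $G\bar\beta_{i-1}+\zeta_{i-1}$.

Call visit $i$ *good* if $i\ge2/\delta$ and $\|\zeta_{i-1}\|\le\eta$, and *bad* otherwise. At a good visit the output $m=p_{t_i+1}$ is within $2\eta$ of $G\bar\beta_{i-1}$. Hence $\|m-G\hat b_m\|\le2\eta$, and
$$
\mathrm{TV}(\hat b_m,\bar\beta_{i-1})\le4\kappa\eta=\delta/2.
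$$
Also $|\bar\beta_i(x)-\bar\beta_{i-1}(x)|\le1/i\le\delta/2$. Therefore $\hat b_m(x)+\delta\ge\bar\beta_i(x)$ for every $x$. Using $\mu[m]\ge\delta/2$ at bad visits, we obtain
$$
-\log\mu[m](x)\le-\log\bar\beta_i(x)+
\begin{cases}n\delta&\text{at good visits,}\\ \log(2/\delta)&\text{at bad visits.}\end{cases} \tag{4}
$$

The average $\bar\beta_i$ minimizes $\sum_{k\le i}\langle\beta_k,-\log\nu\rangle$ over probability vectors $\nu$. Induction on the number of visits, the be-the-leader argument of [20, Lemma 3.1], gives
$$
\sum_i\langle\beta_i,-\log\bar\beta_i\rangle\le\sum_i\langle\beta_i,-\log\nu\rangle\quad\text{for every }\nu. \tag{5}
$$
The competitor $\nu=\Psi(\mu[p],c)$ is the same at every visit to $c=(o,p)$. Apply (4) and (5) with this $\nu$, sum over cells and take expectations. If $Z$ is the expected total number of bad visits, then
$$
\sum_{j<M}e_j\le Mn\delta+Z\log(2/\delta).
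$$

**Counting bad visits.** The vectors $y_{t_k+1}-G\beta_k$, set to zero when visit $k$ does not occur, are martingale differences of norm at most 1. By [22, Theorem 3.5], the sum of $i$ such vectors has norm at least $r$ with probability at most $2e^{-r^2/(2i)}$. The expected number of bad visits to one cell is therefore at most
$$
\frac2\delta+\sum_{i\ge1}2e^{-i\eta^2/2}\le\frac2\delta+\frac4{\eta^2}\le\frac5{\eta^2}.
$$
Thus $Z\le5|\mathcal O||Q|/\eta^2$.

**The gap.** We always have $\|m-G\mu[m]\|\le1$. At a good visit this norm is also at most $2\eta+n\delta\le2n\delta$, so its square is at most $2n\delta$. Combine (3), Lemma 1 and $D_0\le\log(2/\delta)$:
$$
M\mathcal G\le5Mn\delta+\log(2/\delta)+Z\big(2+\log(2/\delta)\big).
$$
Since $\eta\le1/8$, we have $2+\log(2/\delta)\le2+\log(1/(4\eta))\le1.3\log(1/\eta)$. Substituting the bound on $Z$ and $\delta=8\kappa\eta$ completes the proof. ∎

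### A.4 Proof of Theorem 3

We may assume that the stated bound is finite. For scalar labels $s_i$, the forecasts $\hat s_i$ of Vovk, Azoury and Warmuth satisfy
$$
\sum_i(\hat s_i-s_i)^2\le\sum_i(u^\top z_i-s_i)^2+\|u\|^2+\max_is_i^2\,\log\det\Big(I+\sum_iz_iz_i^\top\Big) \tag{6}
$$
for every sequence and every vector $u$ [20, Theorem 11.8].

**Size of the regressors.** Let $V$ be the matrix inverted in (2). By Cauchy–Schwarz,
$$
\|p_{j+1}\|^2\le jY^2\sum_i(z_i^\top V^{-1}z_j)^2\le jY^2\,z_j^\top V^{-1}z_j\le jY^2.
$$
Hence $\sum_{j<M}\|z_j\|^2\le M^2Y^2$. Each log-determinant in (6) is then at most $q\log(1+M^2Y^2)$.

**Change of norm.** Write $\|v\|_U^2=v^\top Uv$. For the realized regressors, the forecast (2) is linear in the labels. We may therefore apply (6) to each coordinate of $U^{1/2}y$ and to each of the $L$ interleaved subsequences. Summing gives
$$
\sum_{j<M}\|p_{j+1}-y_{j+1}\|_U^2\le\sum_{j<M}\|\Theta z_j-y_{j+1}\|_U^2+\mathcal R,
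$$
where $\mathcal R=L\operatorname{tr}(U)\big(\|\Theta\|^2+qY^2\log(1+M^2Y^2)\big)$.

**Telescoping.** Put $r_j=p_j-p_j^*$. By assumption, $\Theta z_j=p^*_{j+1}+Fr_j$. Both $p_{j+1}$ and $\Theta z_j$ are $\mathcal H_j$-measurable, so the label noise cancels in expectation:
$$
\sum_{j=1}^M\mathbb E\|r_j\|_U^2\le\sum_{j=0}^{M-1}\mathbb E\|Fr_j\|_U^2+\mathbb E\mathcal R.
$$
Since $U-F^\top UF=I$, we have $\|Fr\|_U^2=\|r\|_U^2-\|r\|^2$ and $U\succeq I$. Therefore
$$
\sum_{j=1}^M\mathbb E\|r_j\|^2\le\|r_0\|_U^2+\mathbb E\mathcal R\le\operatorname{tr}(U)\|p_0^*\|^2+\mathbb E\mathcal R.\qquad∎
$$

### A.5 Proof of Theorem 4

Index blocks by $k=0,\dots,L-1$. Let $\mathbf A$ be the block lower-triangular Toeplitz matrix with first column $(I,-A_1,\dots,-A_{L-1})$. It is invertible and $\|\mathbf A\|\le a$.

Put $r_j=\mathbf A(\mathbf y_j-m_j)$. Its blocks are
$$
r_j^{(k)}=y_{j+k}-\sum_{i=1}^kA_iy_{j+k-i}-(\mathbf Am_j)^{(k)},
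$$
and in particular $r_j^{(0)}=y_j-p_j$. Define a competing plan $\tilde m$ for step $j+1$ by
$$
(\mathbf A\tilde m)^{(k)}=A_{k+1}y_j+(\mathbf Am_j)^{(k+1)}\quad(k\le L-2),\qquad(\mathbf A\tilde m)^{(L-1)}=A_Ly_j.
$$
It is a fixed function of $c_j$, because $y_j=g(o_j)$.

Let $w_j=y_j-\sum_{i=1}^LA_iy_{j-i}$. By substitution, the blocks of $\mathbf A(\mathbf y_{j+1}-\tilde m)$ are $r_j^{(1)},\dots,r_j^{(L-1)},w_{j+L}$. Thus
$$
\|\mathbf A(\mathbf y_{j+1}-\tilde m)\|^2=\|r_j\|^2-\|y_j-p_j\|^2+\|w_{j+L}\|^2.
$$
The conditional mean of $\mathbf y_{J+1}$ minimizes every quadratic loss among functions of $c_J$. Since $m_{J+1}$ is also a function of $c_J$, orthogonality gives
$$
\mathbb E\|r_{J+1}\|^2\le\mathbb E\|\mathbf A(\mathbf y_{J+1}-\tilde m)\|^2+a^2\varepsilon.
$$
Combine the last two displays. The terms $\mathbb E\|r_j\|^2$ telescope, and $\|r_0\|^2\le a^2L$. ∎

### A.6 Proofs for Section 5

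**Proposition 1.** (i) The student's draw can be generated in three steps: $\tilde x\sim\beta(c_J)$, then $\tilde o\sim O(\cdot\mid\tilde x)$, then $p_{J+1}=g(\tilde o)$. The pair $(\tilde x,\tilde o)$ has the law of $(x_{J+1},o_{J+1})$. Apply data processing to the Markov chain $x_{J+1}\to\tilde x\to\tilde o\to p_{J+1}$.

(ii) In the training rollouts $x_J=G^{-1}(p_J)$. Given $(o,p)$, the label therefore has the law of $G(x')$ with $x'\sim P(\cdot\mid G^{-1}(p),p)$, whatever the frame. By induction, the deployed sequence $G^{-1}(p_j)$ follows the teacher's state chain started at $x$. Each of its prefixes has positive training probability. Since $O>0$, the conditional law above applies almost surely at every deployed context. ∎

**Proposition 2.** The teacher succeeds exactly when $\theta o_j>0$, which has probability $\Phi(1/\sigma)$. A sampling student outputs $g(\tilde o)$, where $\tilde o$ is drawn around a sampled sign $\tilde\theta$. Given $\theta$ and $\tilde\theta$, its success probability is $\Phi(\pm1/\sigma)$.

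For the other rows, write $G(\theta)=\theta g_0$. The identity
$$
\tanh(1+u)+\tanh(1-u)=\frac{2\sinh2}{\cosh2+\cosh2u}
$$
shows that $0<2g_0\le\tanh1$.

Naive delayed execution has $p_{j+1}=g(o_j)$, so its prefix reveals exactly the previous frame. The regression target on that buffer is
$$
f(o,p)=g_0\tanh\frac{o+\operatorname{artanh}2p}{\sigma^2}.
$$
When $f$ is deployed, $|\operatorname{artanh}2p_j|\le1$. Success then requires $\theta o_j>-1$, which has probability $\Phi(2/\sigma)$.

Finally, Theorem 1(i) applies with $\kappa=1/(2g_0)$ and $\Lambda=2$, so $\mathcal G\to0$. By the law of large numbers, $p_j^*=g_0\tanh(\sigma^{-2}\sum_{i<j}o_i)$ tends to $\theta g_0$ in mean square. A failed step has $|p_j-\theta g_0|\ge g_0$, so the fraction of failures tends to zero. ∎

**Proposition 3.** (i) The environment cycles through three phases, starting in phase 0. Its state is the phase together with one bit, and the frame always shows the phase.

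- In phase 0 the bit is a fresh fair coin $u$, which the frame shows.
- In phase 1 the bit is $z\sim\mathrm{Bernoulli}(\alpha u)$. The frame shows $s=1$ if $z=1$, and $s\sim\mathrm{Bernoulli}(\alpha)$ otherwise.
- In phase 2 the bit is still $z$, and the frame shows it.

Let $g(o)$ be the indicator vector of the frame divided by $\sqrt2$. The observation matrix is within $2\alpha$ of the identity in $\ell_1$ operator norm. Hence $\|Ob-Ob'\|_1\ge\mathrm{TV}(b,b')$, which gives $\kappa\le\sqrt{12}$.

In phases 1 and 2, let the student output the conditional mean of the next label given the frame. In phase 0, let it output the unconditional mean, ignoring $u$. Its prefix in phase 1 is constant, and the label after phase 2 is independent of the past. It therefore differs from $\bar y$ only in phase 0, and there by at most $\alpha/2$. So $\varepsilon\le\alpha^2$.

In phase 1, the event $\{u=0,s=1\}$ has probability $\alpha/2$. On this event the history shows that $z=0$, whereas the student gives $z=1$ weight $1/(3-\alpha)\ge1/3$. Thus $\mathcal G\ge\frac13\cdot\frac\alpha2\cdot\frac19=\alpha/54$.

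(ii) Let the state be two independent fair bits that swap places at each step. The frame shows the first bit, and $g(o)=o$. The constant student $p_j=1/2$ has $\varepsilon=0$, because consecutive frames are independent. The history determines $y_j$ for every $j\ge2$, so $\mathcal G=(M-1)/(4M)$. ∎

## B. Limitations

**Schedule and teacher.** We treat only $K=R$. The teacher must be deterministic, or precise in the directions that separate beliefs. Substantial sampling noise in every direction is not covered.

**Separation.** Assumption 1 limits the hidden uncertainty to what a $d$-dimensional chunk can encode, and $\kappa$ may be large. Theorem 4 avoids it, but changes the labels and competes only with linear autoregressions.

**Optimization.** Convergence is proved for tables and for least squares, and the rate for tables deteriorates with $d$. For neural students, Theorem 1 assumes that a small on-policy excess loss has been reached.

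**Imitation and success.** The general bounds concern prediction of the teacher on the student's rollouts. They do not imply that the student gathers information or maximizes task success. We report no experiments.
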